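# On the Facets of the Mixed 0-1 Knapsack Set with a Fixed Number of GUB Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Dai described the convex hull of the mixed 0-1 knapsack set with one generalized upper bound (GUB) constraint by coefficient strengthening (CS) inequalities, in which every continuous variable has coefficient 0 or 1. In this paper, we determine how much of this structure remains with $k$ disjoint GUB constraints, each on at most $q$ binary variables. We first prove that a facet has at most $2(q+1)^{\lceil k/2\rceil}$ distinct nonzero coefficients on the continuous variables, and at most one if $k\le2$. Then, for every fixed $k\ge3$, we construct facets with $\Omega(q^{\lceil k/2\rceil})$ such coefficients, so the bound is tight up to a factor depending only on $k$. Finally, we show that the CS inequalities and the initial constraints still describe the convex hull up to scaling the continuous variables by $3/4$. This constant is best possible for every $k\ge2$.

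**Keywords:** Coefficient strengthening · Facet · GUB constraint · Lower bound · Mixed 0-1 knapsack polytope

## 1 Introduction

Let $N=\{1,\dots,n\}$ be partitioned into sets $N_1,\dots,N_k$, let $M=\{1,\dots,m\}$, and let

$$G=\Big\{x\in\{0,1\}^n:\ \sum_{i\in N_g}x_i\le1,\ g=1,\dots,k\Big\}.$$

We study the mixed 0-1 knapsack set with $k$ generalized upper bound (GUB) constraints,

$$X=\Big\{(x,y)\in G\times\mathbb R^m_+:\ \sum_{j=1}^m y_j\le b+\sum_{i=1}^n a_ix_i,\ \ y\le u\Big\},$$

with rational data $a>0$, $u>0$ and $b\ge0$. In network design, $X$ models an edge with $k$ slots. Slot $g$ can hold one capacity module from the list $N_g$, and $y_j$ is the flow of a commodity with demand $u_j$.

For $k=1$, Chen and Dai [4] proved that $\operatorname{conv}(X)$ is described by the initial constraints and the coefficient strengthening (CS) inequalities

$$\sum_{j\in S}y_j\le b+\sum_{i=1}^n\min\{a_i,b_S\}\,x_i,\qquad S\subseteq M,\quad b_S:=\sum_{j\in S}u_j-b>0.\tag{1}$$

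They also recall that a model allowing combinations of modules can be rewritten with a single GUB constraint. Doing so takes one variable per combination, and leaves open what the facets look like in the original variables.

Call the distinct nonzero coefficients of the continuous variables in an inequality its *levels*. A CS inequality has one level. More generally, a cut obtained by discarding some continuous variables and merging the others into $L$ sums has at most $L$ levels, however the binary coefficients are strengthened. The number of levels of the facets therefore limits every extension of this approach.

If each $N_g$ is a singleton, $X$ is the ordinary mixed 0-1 knapsack set. Richard et al. [11,12] derived facets for it by lifting the continuous variables, and Marchand and Wolsey [10] treated the case of one unbounded continuous variable.

The closest earlier work concerns the continuous knapsack set, in which the $n$ discrete variables are general nonnegative integers; see [1] for its role in network design. One level suffices when $n=1$ [9], and the hull reduces to sets with one continuous variable when the capacities are divisible [15]. Dash, Günlük and Wolsey [5] proved that a facet has at most $2^n-n$ levels, that one level suffices for $n=2$, and that it does not for $n=3$.

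To our knowledge, no bounds on the number of levels in terms of the GUB structure have been published. Let $\Lambda(n_1,\dots,n_k)$ be the largest number of levels of a facet of $\operatorname{conv}(X)$, over all $m$ and all data with $|N_g|\le n_g$. Our main result is that, for fixed $k$,

$$\Lambda(q,\dots,q)=\begin{cases}1,&k\le2,\\ \Theta\big(q^{\lceil k/2\rceil}\big),&k\ge3.\end{cases}$$

For three GUB constraints we also obtain $\Lambda(n_1,n_2,n_3)=\Theta(n_1n_2)$, provided that $n_1\le n_2\le n_3$ and $n_1$ exceeds an absolute constant. The upper bound holds for all $k$ and gives $\mathcal O(2^{n/2})$ levels for the ordinary mixed 0-1 knapsack polytope. We claim tightness only for fixed $k$. As a complement, we show that the CS inequalities lose exactly a factor $3/4$ in the worst case for every $k\ge2$.

Section 2 proves the upper bound. Section 3 constructs the matching facets. Section 4 determines the strength of the CS inequalities.

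**Assumptions and notations.** We assume $n,m\ge1$ and allow some sets $N_g$ to be empty. We write $y(S)=\sum_{j\in S}y_j$, and similarly for other vectors. The polytope $\operatorname{conv}(X)$ is full-dimensional, since it contains $(0,0)$, $(e_i,0)$ and $(e_1,\epsilon e_j)$ for small $\epsilon>0$. Hence the inequality $d^\top y\le\pi_0+\pi^\top x$ of a facet is unique up to scaling. If $d_j<0$, then $y_j=0$ on the facet, so the inequality is $y_j\ge0$. All other facets have $d\ge0$.

## 2 Upper bound

In this section, we split the GUB constraints into two groups, as in the meet-in-the-middle method [8], and compare the dimensions of two spaces of functions.

Let $d^\top y\le\pi_0+\pi^\top x$ be valid for $X$, with $d\ge0$ and levels $\delta_1>\dots>\delta_L$. Put $\delta_{L+1}=0$ and, for $r=1,\dots,L$,

$$w_r=\delta_r-\delta_{r+1}>0,\qquad S_r=\{j:d_j\ge\delta_r\},\qquad f_r(x)=\min\{u(S_r),\,b+a^\top x\}.$$

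Then $d^\top y=\sum_r w_r\,y(S_r)$, and $y(S_r)\le f_r(x)$ on $X$. For any $x\in G$, filling the capacity in order of nonincreasing $d_j$ gives $y(S_r)=f_r(x)$ for all $r$ at once. This yields the following.

**Observation 1.** *For all $x\in G$,*

$$\sum_{r=1}^L w_rf_r(x)\le\pi_0+\pi^\top x.\tag{2}$$

*Let $T\subseteq G$ be the set where (2) is tight. A point $(x,y)\in X$ satisfies $d^\top y=\pi_0+\pi^\top x$ if and only if $x\in T$ and $y(S_r)=f_r(x)$ for all $r$.*

We also need a classical property of transportation problems.

**Lemma 1.** *Let $A'$ and $A''$ be real functions on finite sets $G'$ and $G''$, and fix a probability distribution on each set. Among the distributions on $G'\times G''$ with these marginals, there is one that maximizes $\mathbb E f(A'+A'')$ for all concave $f:\mathbb R\to\mathbb R$ simultaneously.*

*Proof.* Order $G'$ by nondecreasing $A'$ and $G''$ by nonincreasing $A''$. By concavity, the costs $c_{ij}=-f(A'_i+A''_j)$ satisfy $c_{ij}+c_{i'j'}\le c_{ij'}+c_{i'j}$ for $i<i'$ and $j<j'$. Hoffman [7] proved that the north-west corner rule gives a minimum-cost solution under this condition. That solution does not depend on $f$. □

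**Theorem 1.** *For every $I\subseteq\{1,\dots,k\}$, each facet of $\operatorname{conv}(X)$ has at most*

$$\prod_{g\in I}(|N_g|+1)+\prod_{g\notin I}(|N_g|+1)-n-1\tag{3}$$

*levels.*

*Proof.* The number (3) is at least 1, so we may consider a facet with $d\ge0$ and $L\ge1$ levels. Write $x=(x',x'')$ and $G=G'\times G''$, where $x'$ consists of the variables of the sets $N_g$ with $g\in I$. The two products in (3) are $|G'|$ and $|G''|$. Let $\mathcal V$ be the space of functions on $T$ spanned by

$$1,\ x_1,\dots,x_n,\ f_1,\dots,f_L.$$

We first show that $\dim\mathcal V\ge n+L$. By Observation 1, a dependency $\rho_0+\rho^\top x+\sum_r\gamma_rf_r(x)=0$ on $T$ gives the equation

$$\rho_0+\rho^\top x+\sum_r\gamma_r\,y(S_r)=0$$

on the facet. The sets $S_r$ are nonempty and strictly nested, so different dependencies give different equations. The equations of a facet form a one-dimensional space. Hence $\dim\mathcal V\ge(1+n+L)-1$.

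Next we show that every function in $\mathcal V$ has the form $\phi'(x')+\phi''(x'')$. This is clear for $1,x_1,\dots,x_n$. Let $\mu$ be the uniform distribution on $T$. Each $f_r$ is a concave function of $a^\top x$, which is the sum of a function of $x'$ and a function of $x''$. By Lemma 1, one distribution $\nu$ maximizes every $\mathbb Ef_r$ among the distributions on $G'\times G''$ with the marginals of $\mu$. Since $\mu$ and $\nu$ have the same mean, (2) gives

$$\sum_rw_r\,\mathbb E_\mu f_r=\mathbb E_\mu(\pi_0+\pi^\top x)=\mathbb E_\nu(\pi_0+\pi^\top x)\ge\sum_rw_r\,\mathbb E_\nu f_r.$$

As all $w_r$ are positive, $\mathbb E_\mu f_r=\mathbb E_\nu f_r$ for every $r$. Thus $\mu$ is optimal for the transportation problem with objective $f_r$. By complementary slackness, an optimal dual solution $(\phi',\phi'')$ satisfies $f_r(x)=\phi'(x')+\phi''(x'')$ on the support $T$ of $\mu$.

Adding a constant to $\phi'$ and subtracting it from $\phi''$ leaves their sum unchanged. Therefore $n+L\le\dim\mathcal V\le|G'|+|G''|-1$. □

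Expression (3) is nondecreasing in each $|N_g|$, where $n=\sum_g|N_g|$. Choosing $I=\{1,\dots,\lceil k/2\rceil\}$, we obtain

$$\Lambda(n_1),\ \Lambda(n_1,n_2)\le1,\qquad \Lambda(n_1,n_2,n_3)\le n_1n_2+1,\qquad \Lambda(q,\dots,q)\le2(q+1)^{\lceil k/2\rceil}.\tag{4}$$

*Remark 1.* For singleton sets $N_g$, taking $I=\{1,\dots,n\}$ gives $2^n-n$, the bound proved in [5] for general integer variables. A balanced choice of $I$ gives $2^{\lceil n/2\rceil}+2^{\lfloor n/2\rfloor}-n-1$ for the mixed 0-1 knapsack polytope.

## 3 Lower bound

In this section, we construct facets whose number of levels matches (4) up to a constant factor. For $k=3$, the idea is visible in the identity

$$(i+\theta j)^2=(1-\theta)\,i^2+(\theta^2-\theta)\,j^2+\theta\,(i+j)^2.$$

If three GUB sets of size $\mathcal O(\theta)$ record $i$, $j$ and $i+j$, then a quantity with $\theta^2$ values and its square are both linear in $x$. For larger $k$ we use evaluation and interpolation, as in Toom's multiplication algorithm [14].

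Such an identity gives a valid inequality with many levels, but that inequality could be a sum of facets with far fewer. To exclude this, we place two encodings with coprime parameters in the same GUB sets.

Fix $h\ge2$, $k=2h-1$ and integers $1\le\alpha\le\beta$. Constants in $\mathcal O(\cdot)$ depend only on $h$. Define $2k$ *nodes*

$$\xi_{c,g}=(\alpha+ck+g)\,(2k)!+1,\qquad c\in\{0,1\},\quad g=1,\dots,k.$$

Let $\theta$ be the largest node and put

$$m=6\theta^{h-1}\beta+1.$$

Then $\alpha\le\xi_{c,g}\le\theta=\mathcal O(\alpha)$, and any two nodes differ by $\mathcal O(1)$. The nodes are pairwise coprime, by the argument used for Gödel's $\beta$-function: a prime dividing two of them divides their difference, hence divides $(2k)!$, which is impossible.

Partition $\{1,\dots,k\}$ into $I_1=\{1,\dots,h-1\}$, $I_2=\{h,\dots,2h-2\}$ and $I_3=\{k\}$. For $c\in\{0,1\}$ and $i\in\{1,2,3\}$, let

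$$r_{c,i}(z)=\prod_{g\in I_i}(\xi_{c,g}-z),\qquad \omega_{c,i}=r_{c,i}(0).$$

Each $r_{c,i}$ has degree at most $h-1$, and $1\le\omega_{c,i}\le\theta^{h-1}$. Every $\omega_{0,i}$ is coprime to every $\omega_{1,i'}$.

For a positive integer $C_1$, put $V_g=C_1\alpha$ for $g<h$ and $V_g=C_1\beta$ for $g\ge h$. Call a pair $(c,p)$ *admissible* if $p$ is a real polynomial of degree at most $h-1$ and each $p(\xi_{c,g})$ is an integer in $[-V_g,V_g]$.

**Lemma 2.** *There is a constant $C_1=C_1(h)$ with the following property. For all $c\in\{0,1\}$ and $\tau\in\{-1,0,\dots,m-1\}$, there is a polynomial $p$ with $p(0)=\tau$ such that the eight pairs $(c,p_J)$ given by*

$$p_J=p+\sum_{i\in J}r_{c,i},\qquad J\subseteq\{1,2,3\},$$

*are admissible.*

*Proof.* For $\tau=-1$, take the constant polynomial $p=-1$. Otherwise, use the mixed-radix expansion

$$\tau=\sum_{i=0}^{h-1}\tau_i\prod_{g=1}^{i}\xi_{c,g}$$

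with integers $0\le\tau_i<\xi_{c,i+1}$ for $i\le h-2$ and $0\le\tau_{h-1}\le(m-1)/\alpha^{h-1}=\mathcal O(\beta)$. Set

$$p(z)=\sum_{i=0}^{h-1}\tau_i\prod_{g=1}^{i}(\xi_{c,g}-z).$$

At any node, each product in this sum and each $r_{c,i}$ takes an integer value of size $\mathcal O(1)$. The term with $i=h-1$ vanishes at $\xi_{c,1},\dots,\xi_{c,h-1}$. Hence $p_J(\xi_{c,g})$ is an integer of size $\mathcal O(\alpha)$ for $g<h$ and $\mathcal O(\beta)$ for $g\ge h$. □

Fix this $C_1$. The GUB set $N_g$ consists of the $4V_g+2$ variables

$$x_{g,c,v},\qquad c\in\{0,1\},\quad v\in\{-V_g,\dots,V_g\}.$$

For an admissible pair $(c,p)$, let $x^{c,p}\in G$ be the point with $x_{g,c,p(\xi_{c,g})}=1$ for every $g$. Let $Z$ be the set of these points.

**Lemma 3.** (i) *There are rational linear forms $t$ and $s$ with $t(x^{c,p})=p(0)$ and $s(x^{c,p})=p(0)^2$ for all admissible $(c,p)$.*

(ii) *There are a positive integer vector $\eta$ and a positive integer $\gamma$ such that $Z=\{x\in G:\eta^\top x=\gamma\}$.*

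*Proof.* (i) By Lagrange interpolation, there are rational numbers $\lambda_{c,g}$ such that $f(0)=\sum_g\lambda_{c,g}f(\xi_{c,g})$ for every polynomial $f$ of degree at most $k-1=2h-2$. This applies to both $p$ and $p^2$. So we can take

$$t(x)=\sum_{g,c,v}\lambda_{c,g}\,v\,x_{g,c,v},\qquad s(x)=\sum_{g,c,v}\lambda_{c,g}\,v^2\,x_{g,c,v}.$$

(ii) For each $c$, the nodes $\xi_{c,1},\dots,\xi_{c,k}$ are equally spaced. Hence $x\in G$ lies in $Z$ if and only if:

- $\sum_vx_{g,0,v}=\sum_vx_{1,0,v}$ for all $g$;
- for each $c$, the $h$-th differences of the sequence $\big(\sum_v v\,x_{g,c,v}\big)_{g=1}^k$ vanish;
- $x(N)=k$.

Write these conditions as affine equations $E_0(x)=\dots=E_\kappa(x)=0$ with integer coefficients, where $E_\kappa(x)=x(N)-k$. We aggregate them in the standard way [2]. Let $H$ be an integer larger than the absolute values of all their coefficients and of all $E_i(x)$ with $x\in G$, and put

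$$\eta^\top x-\gamma=\sum_{i=0}^\kappa H^iE_i(x).$$

If this sum vanishes at $x\in G$, then all $E_i(x)$ vanish, because the first nonzero one would be divisible by $H$. Every entry of $\eta$ is at least $H^\kappa-(H-1)\sum_{i<\kappa}H^i=1$. Finally, $\gamma>0$ because $Z$ contains a nonzero point. □

We can now define the set $X$. For a large integer $B$, put

$$b=0,\qquad a^\top x=B\,\eta^\top x-t(x),\qquad u_1=\dots=u_{m-1}=1,\qquad u_m=B\gamma-(m-1).$$

For large $B$ we have $a>0$ and $u_m\ge1$. The capacity shortage at $x$ is

$$e(x):=u(M)-a^\top x=t(x)-B(\eta^\top x-\gamma),$$

which equals $t(x)$ on $Z$.

Let $R=\max_{x\in Z}|t(x)|$. By Lemma 2, $R\ge m-1$. Put $\hat d_j=R+2j-1$ for $j<m$ and $\hat d_m=3R$, so that $1\le\hat d_1<\dots<\hat d_m$. For $\tau\in\{0,\dots,m-1\}$, let $y^\tau$ be obtained from $u$ by setting the first $\tau$ entries to zero.

**Lemma 4.** *For sufficiently large $B$, the inequality*

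$$\sum_{j=1}^m\hat d_j(u_j-y_j)\ge R\,t(x)+s(x)+\tfrac12\big(e(x)-t(x)\big)\tag{5}$$

*is valid for $X$. If $x\in Z$ and $t(x)=\tau\in\{0,\dots,m-1\}$, then $(x,y^\tau)$ belongs to $X$ and satisfies (5) with equality.*

*Proof.* Let $\varphi$ be the continuous function that is zero on $(-\infty,0]$, has slope $\hat d_j$ on $[j-1,j]$ for $j<m$, and has slope $\hat d_m$ on $[m-1,\infty)$. For $(x,y)\in X$, we have $0\le u_j-y_j\le u_j$ and $\sum_j(u_j-y_j)\ge e(x)$. Since the $\hat d_j$ are positive and increasing, the left-hand side of (5) is at least $\varphi(e(x))$. We distinguish two cases.

(i) $x\in Z$. Then $e(x)=t(x)=:\tau\in[-R,R]$, and we need $\varphi(\tau)\ge R\tau+\tau^2$. On $[-R,0]$, the right-hand side is nonpositive. On $[0,m-1]$, the function $\varphi$ interpolates the convex function $R\tau+\tau^2$ at the integers, and so lies above it. On $[m-1,R]$, the derivative $R+2\tau$ is at most $\hat d_m$.

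(ii) $x\in G\setminus Z$. Then $|e(x)|\ge B-|t(x)|$, and

$$\varphi(e(x))\ge\max\{e(x),0\}=\tfrac12e(x)+\tfrac12|e(x)|.$$

Thus (5) holds once $B\ge|t(x)|+(2R-1)t(x)+2s(x)$. The set $G$ is finite and $t$, $s$, $R$ do not depend on $B$, so one choice of $B$ works for all $x$.

For the last statement, $y^\tau(M)=u(M)-\tau=a^\top x$, and both sides of (5) equal $R\tau+\tau^2$. □

The next lemma uses both encodings. Its proof is a polynomial version of the periodicity argument of Fine and Wilf [6].

**Lemma 5.** *Let $\psi$ be an affine function on $\mathbb R^n$ and let $D:\{0,\dots,m-1\}\to\mathbb R$. Suppose that $\psi(x)=D(t(x))$ for every $x\in Z$ with $t(x)\in\{0,\dots,m-1\}$. Then $D$ is the restriction of a polynomial $\tilde D$ of degree at most two. Moreover, there are $x^-,x^+\in Z$ with*

$$t(x^-)=-1,\quad \psi(x^-)=\tilde D(-1),\qquad t(x^+)=m,\quad\psi(x^+)=\tilde D(m).$$

*Proof.* Take $c$, $\tau$ and $p_J$ as in Lemma 2. For $g\in I_i$ we have $r_{c,i}(\xi_{c,g})=0$. Hence the variable that $x^{c,p_J}$ selects in $N_g$ does not depend on whether $i\in J$. The contributions of each GUB set, and of the constant term, therefore cancel in the alternating sum:

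$$\sum_{J\subseteq\{1,2,3\}}(-1)^{|J|}\,\psi(x^{c,p_J})=0,\qquad\text{where}\quad t(x^{c,p_J})=\tau+\sum_{i\in J}\omega_{c,i}.\tag{6}$$

Define a linear functional $\Phi$ on the polynomials in $\zeta$ of degree at most $m-1$ by $\Phi(\zeta^\tau)=D(\tau)$, and let

$$Q_c(\zeta)=\prod_{i=1}^3\big(1-\zeta^{\omega_{c,i}}\big).$$

For $0\le\tau\le m-1-\deg Q_c$, equation (6) says that $\Phi(\zeta^\tau Q_c)=0$. Hence $\Phi$ vanishes on all multiples of $Q_0$ and of $Q_1$ that have degree at most $m-1$.

By coprimality, the only common complex root of $Q_0$ and $Q_1$ is 1. It has multiplicity three in both, so their greatest common divisor is $(1-\zeta)^3$. For $0\le\tau\le m-4$, we can therefore write

$$\zeta^\tau(1-\zeta)^3=U_0Q_0+U_1Q_1\qquad\text{with }\deg U_0<\deg Q_1.$$

Since $\deg Q_0+\deg Q_1\le6\theta^{h-1}\le m-1$, the first summand has degree at most $m-1$. Then so does the second. It follows that $\Phi(\zeta^\tau(1-\zeta)^3)=0$. Thus all third differences of $D$ vanish, which proves the first statement.

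Now apply (6) with $c=0$ and $\tau=-1$. Seven of the eight values of $t$ lie in $\{0,\dots,m-1\}$, and $\psi=\tilde D\circ t$ at the corresponding points. The alternating sum of $\tilde D\circ t$ over the eight points also vanishes, because $\deg\tilde D\le2$. Hence $\psi=\tilde D\circ t$ at the eighth point, which we take as $x^-$. The same argument with $\tau=m-\deg Q_0$ gives $x^+$. □

We are now ready to exhibit the facet.

**Theorem 2.** *For every $h\ge2$ there is a constant $C(h)$ such that the following holds for all integers $1\le\alpha\le\beta$. There is a set $X$ with*

- *$h-1$ GUB sets of size at most $C(h)\alpha$ and $h$ GUB sets of size at most $C(h)\beta$, and*
- *$m\ge\alpha^{h-1}\beta$ continuous variables,*

*such that $\operatorname{conv}(X)$ has a facet $d^\top y\le\pi_0+\pi^\top x$ with $0<d_1<d_2<\dots<d_m$.*

*Proof.* Take the set $X$ constructed above. Inequality (5) is valid and is tight at some point of $X$. By Farkas' lemma, it is a combination of facet-defining inequalities with positive multipliers, each of which is tight wherever (5) is. Since $\hat d_2>\hat d_1$, one of them has $\delta:=d_2-d_1>0$. Write it as

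$$\sum_{j=1}^md_j(u_j-y_j)\ge\psi(x),\tag{7}$$

where $\psi$ is affine, and put $D(\tau)=\sum_{j\le\tau}d_j$ for $\tau=0,\dots,m-1$.

Inequality (7) is tight at the points $(x,y^\tau)$ of Lemma 4, so Lemma 5 applies. It gives

$$\tilde D(j)-\tilde D(j-1)=d_1+(j-1)\delta\qquad\text{for all integers }j.$$

In particular, $d_1<\dots<d_{m-1}$.

The point $(x^-,u)$ lies in $X$, because $e(x^-)=-1$. At this point, (7) reads $0\ge\tilde D(-1)=\delta-d_1$. Hence $d_1\ge\delta>0$.

The point $\big(x^+,(0,\dots,0,u_m-1)\big)$ lies in $X$, because $e(x^+)=m$. At this point, (7) reads $\tilde D(m-1)+d_m\ge\tilde D(m)$. Hence $d_m\ge d_{m-1}+\delta$. □

Combining the two bounds gives the main result.

**Theorem 3.** (i) *For $q\ge1$, we have $\Lambda(q,\dots,q)=1$ if $k\le2$. For every fixed $k\ge3$, we have $\Lambda(q,\dots,q)=\Theta(q^{\lceil k/2\rceil})$.*

(ii) *There are absolute constants $c_0,C_0>0$ such that*

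$$c_0\,n_1n_2\le\Lambda(n_1,n_2,n_3)\le n_1n_2+1\qquad\text{whenever }C_0\le n_1\le n_2\le n_3.$$

*Proof.* The upper bounds are (4). Also $\Lambda\ge1$, since some facet must involve $y$.

For (i), let $h=\lceil k/2\rceil\ge2$ and $q\ge C(h)$. Apply Theorem 2 with $\alpha=\beta=\lfloor q/C(h)\rfloor$, leaving one GUB set empty if $k$ is even.

For (ii), apply Theorem 2 with $h=2$, $C_0=C(2)$, $\alpha=\lfloor n_1/C_0\rfloor$ and $\beta=\lfloor n_2/C_0\rfloor$. □

*Remark 2.* In the facet of Theorem 2, all continuous coefficients are nonzero and pairwise different. Suppose that we add to the linear relaxation every inequality valid for some relaxation of $X$ that discards a continuous variable or merges two of them into their sum. The result is still strictly larger than $\operatorname{conv}(X)$. With three GUB constraints, this happens already for $n=\mathcal O(\sqrt m)$ binary variables.

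## 4 Strength of the CS inequalities

In this section, we show that the description in [4] does extend to all $k$ in an approximate form. The inequalities (1) are valid for every $k$. Indeed, if a module with $a_i\ge b_S$ is selected, the right-hand side is at least $u(S)$, and otherwise it equals $b+a^\top x$. Let $X_{\rm CS}$ be the linear relaxation of $X$ together with all inequalities (1).

The constant below is known as the integrality gap of the natural relaxation of maximum budgeted allocation [3,13], where bids are truncated at the budget in the same way as in (1). We give a direct exchange argument that respects the GUB constraints and handles all sets $S$ at once.

**Theorem 4.** *If $(\bar x,\bar y)\in X_{\rm CS}$, then $(\bar x,\tfrac34\bar y)\in\operatorname{conv}(X)$. For every $k\ge2$, the constant $\tfrac34$ cannot be increased.*

*Proof.* Put $A_g(x)=\sum_{i\in N_g}a_ix_i$ and $A(x)=a^\top x$. We have $\bar x\in\operatorname{conv}(G)$, since $\operatorname{conv}(G)$ is a product of simplices. Among the distributions on $G$ with mean $\bar x$, choose one minimizing $\mathbb EA^2$. Let $x^0$ minimize $A$ on its support, and put $\sigma=A(x^0)$.

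We claim that every $x$ in the support has an index $g$ with

$$A(x)-A_g(x)\le\sigma.\tag{8}$$

This is clear if $A(x)=\sigma$. Otherwise, choose $g$ with $\Delta=A_g(x)-A_g(x^0)>0$. Suppose that $\Delta<A(x)-\sigma$. Exchanging the $N_g$-parts of $x$ and $x^0$ on a small common probability mass then preserves the mean and decreases $\mathbb EA^2$, a contradiction. So $\Delta\ge A(x)-\sigma$, which implies (8).

Next we show that, for every $S\subseteq M$,

$$\mathbb E\min\{u(S),\,b+A\}\ge\tfrac34\,\bar y(S).\tag{9}$$

If $b_S\le\sigma$, the left-hand side equals $u(S)$ and (9) holds. Otherwise, put $\epsilon=\sigma/b_S\in[0,1)$ and $F(x)=\sum_i\min\{a_i,b_S\}x_i$. On the support we have $F\ge\min\{A,b_S\}\ge\sigma$, and (8) gives $F\le\sigma+b_S$. By concavity on the interval $[\sigma,\sigma+b_S]$,

$$\min\{A,b_S\}\ge\min\{F,b_S\}\ge\sigma+(1-\epsilon)(F-\sigma)=(1-\epsilon)F+\epsilon^2b_S.$$

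Taking expectations, we obtain

$$\mathbb E\min\{A,b_S\}\ge(1-\epsilon+\epsilon^2)\min\{F(\bar x),b_S\}\ge\tfrac34\min\{F(\bar x),b_S\}.$$

By (1) and $\bar y\le u$, we have $\bar y(S)\le b+\min\{F(\bar x),b_S\}$. As $b\ge0$, this proves (9).

Now let $d^\top y\le\pi_0+\pi^\top x$ be a facet with $d\ge0$. By (2) and (9),

$$\pi_0+\pi^\top\bar x\ge\sum_rw_r\,\mathbb Ef_r\ge\tfrac34\sum_rw_r\,\bar y(S_r)=\tfrac34\,d^\top\bar y.$$

The remaining facets are of the form $y_j\ge0$. Hence $(\bar x,\tfrac34\bar y)\in\operatorname{conv}(X)$.

For tightness, take $N_1=\{1\}$, $N_2=\{2\}$, $a=(1,2)$, $b=0$, $m=1$ and $u_1=2$. The point $\bar x=(1,\tfrac12)$, $\bar y_1=2$ lies in $X_{\rm CS}$. The valid inequality $y_1\le1+x_2$ allows only $y_1\le\tfrac32$ at $\bar x$. For $k>2$, add further GUB sets whose variables are zero in $\bar x$. □
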